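# Sparsity and Coherence Limits for Group Lasso Regression with a Random Block Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the group lasso under Gaussian noise of variance $\sigma^2$, for a fixed design $X$ with unit-norm columns in $p$ nearly orthonormal blocks of size $m$. The $k$ active blocks are chosen uniformly at random, and their directions are independent of one another and of the support. A parameter $d\in[1,m]$ measures how spread out the directions are. We prove a regression error of order $\sigma^2k(m+\log(ep/k))$ when $k(m+\log(ep/k))\lesssim pd/\|X\|_2^2$, under a block coherence condition. This condition always permits coherence of order $1/\log(pm)$. It permits a small constant coherence when $m\le p$ and $k$ lies below its limit by a power of $p$. Examples show that, in specified parameter ranges, neither condition can be weakened by more than a constant factor. They also show that an earlier guarantee of Duarte, Bajwa, and Calderbank fails for large blocks.

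## 1 Introduction

The group lasso [20] estimates a regression vector whose nonzero entries occupy a few known groups. Its error is well understood when the design satisfies a restricted eigenvalue condition [8, 10]. Such conditions hold for Gaussian designs, but they are hard to certify for a given matrix.

Candès and Plan [4] obtained computable conditions for the ordinary lasso by drawing the coefficients at random. Duarte, Bajwa, and Calderbank [6] adapted this approach to $p$ groups of size $m$, of which $k$ are active. Their theorem asserts a regression error of $O(\sigma^2mk\log(pm))$ under three hypotheses: $k\lesssim p/(\|X\|_2^2\log(pm))$, block coherence $O(1/\log(pm))$, and column coherence at most $1/m$. Their later treatment [1] retains the logarithms in the sparsity and block coherence conditions.

In this paper we determine how far these hypotheses can be relaxed. We keep the uniformly random support and the independent directions, and we assume that each block is nearly orthonormal. When the directions are uniform on the sphere, the result improves on [6] in three ways.

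- The factor $\log(pm)$ becomes $1+\log(ep/k)/m$, both in the error and in the sparsity condition.
- The permitted block coherence increases as $k$ decreases. It reaches a constant when $m\le p$ and $k\le p^{1-\epsilon}/\|X\|_2^2$.
- No separate condition on column coherence is needed.

For directions of effective dimension $d<m$, which may even be deterministic, the error bound is the same and the sparsity limit shrinks by the factor $d/m$. We show that this factor is necessary for $m\le p^{1/5}$.

Section 2 fixes notation, Section 3 states the results, and Section 4 compares them with earlier work. The proofs are in the appendices.

## 2 Background and Notation

We observe $y=X\beta+z\in\mathbb R^n$, where $z\sim N(0,\sigma^2\mathrm{Id})$. The design $X=[X_1\ \cdots\ X_p]$ has unit-norm columns and blocks $X_i\in\mathbb R^{n\times m}$. The corresponding blocks of $\beta$ are $\beta_i\in\mathbb R^m$.

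We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and put
$$\|\beta\|_{2,1}=\sum_i\|\beta_i\|_2,\qquad \|\beta\|_{2,\infty}=\max_i\|\beta_i\|_2 .$$
A subscript $S\subset[p]=\{1,\dots,p\}$ selects blocks, and $G_S=X_S^*X_S$. With the normalization of [6], a group lasso estimate is any
$$\hat\beta\in\arg\min_b\ \tfrac12\|y-Xb\|_2^2+\tau\|b\|_{2,1},\qquad \tau=2\lambda\sigma\sqrt m. \tag{1}$$

A Bernoulli($\delta$) set contains each index independently with probability $\delta$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 Regression Performance of Group Lasso

We assume the following about $\beta$.

(i) The block support $I$ is uniform among the $k$-subsets of $[p]$, where $k\ge1$.

(ii) For $i\in I$ we have $\beta_i=\|\beta_i\|_2\,s_i$, where $s_1,\dots,s_p$ are unit vectors and $I,s_1,\dots,s_p,z$ are independent.

The magnitudes $\|\beta_i\|_2$ are unrestricted. Fix any $d\in[1,m]$ such that
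$$\mathbb E\cosh\langle x,s_i\rangle\le \exp\!\big(\|x\|_2^2/(2d)\big)\qquad(x\in\mathbb R^m,\ i\in[p]). \tag{2}$$
The value $d=1$ is always admissible, so no symmetry or zero-median assumption is imposed. Directions uniform on the unit sphere of a $d$-dimensional subspace satisfy (2), by comparison with Gaussian moments. In particular, isotropic Gaussian blocks give $d=m$.

The conditions on the design involve $\|X\|_2$ and the intra-block and inter-block coherences
$$\mu_I=\max_i\|X_i^*X_i-\mathrm{Id}\|_2,\qquad \mu_B=\max_{i\ne j}\|X_i^*X_j\|_2 .$$
The block coherence of [6] is the larger of these two numbers.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\beta$ follow the model above. Suppose that $\mu_I\le1/8$ and*
$$k\Big(m+\log\frac{ep}{k}\Big)\le c_0\,\frac{pd}{\|X\|_2^2}, \tag{3}$$
$$\mu_B\le \frac{c_0}{\log(pm)}\,\log\Big(e+\frac{pd}{km\|X\|_2^2\log(pm)}\Big). \tag{4}$$
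*Fix $\lambda\ge\min\{1+2\sqrt{\log(ep/k)/m},\ \sqrt{2\log(pm)}\}$. Then, with probability at least $1-C_0(pm)^{-2}$ and simultaneously for all magnitudes,*
$$\|X\beta-X\hat\beta\|_2^2\le900\,\lambda^2\sigma^2mk .$$
*For $\lambda=1+2\sqrt{\log(ep/k)/m}$, the right side is at most $4500\,\sigma^2k\,(m+\log(ep/k))$.*

The next result shows that the error can be unbounded if the constant in either (3) or (4) is made large.

**Theorem 2.** *There is an absolute constant $C_1$ such that the following holds for all sufficiently large $p$. Let $1\le d\le m\le p^{1/5}$ be integers, and let each $s_i$ be uniform on the unit sphere of the first $d$ coordinates. Fix any $\lambda,\sigma,R>0$. In each case below there are a design with unit-norm columns and $n<pm$, and a common magnitude for the active blocks, such that*
$$\mathbb P\big(\|X\beta-X\hat\beta\|_2>R\big)\ge1/2 .$$

*(a) Given $\rho\in[C_1,p^{1/5}]$, the design has $\rho/C_1\le\|X\|_2^2\le C_1\rho$, column coherence at most $p^{-1/3}$, and $\mu_I,\mu_B\le p^{-2/15}$. The failure occurs at some $k$ satisfying (3) with $C_1$ in place of $c_0$.*

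*(b) Given $d=m$ and $k$ with $\log^2p\le p/k\le p^{1/10}$, the design has $\|X\|_2^2\le2$ and $\mu_I=0$. It satisfies (3), and it satisfies (4) with $C_1$ in place of $c_0$.*

## 4 Discussion and Related Work

Suppose that the directions are uniform and $X$ is a tight frame, so that $\|X\|_2^2=pm/n$. Condition (3) then reads
$$k\big(m+\log(ep/k)\big)\le c_0n .$$
This is the order of sample size known for Gaussian designs [8], and Theorem 1 gives it for every tight frame satisfying the coherence hypotheses. Once $m\ge\log(ep/k)$, the number $mk$ of active coefficients may be a fixed fraction of $n$, and the error is $O(\sigma^2mk)$. In general, the rate $\sigma^2k(m+\log(ep/k))$ has the order of the minimax lower bound for well-conditioned designs [10]. Rates involving $\log(p/k)$ for the ordinary lasso were obtained under restricted eigenvalue conditions in [3].

Condition (4) improves on [4] even for $m=1$. Fix $\epsilon>0$, and suppose that $m\le p$ and $k\le p^{1-\epsilon}d/(m\|X\|_2^2)$. For large $p$, condition (3) holds, and (4) follows from $\mu_B\le c_0\epsilon/4$. In this regime the coherence need not tend to zero.

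Taking $\lambda=\sqrt{2\log(pm)}$ recovers the bound of [6], under its design hypotheses with suitable constants, whenever $m=O(d\log(pm))$. The proof in [6] uses its zero-median assumption to treat the directions as independent and centered given $I$. Theorem 1 also holds for that model, with $d=1$ (see Section A.3).

Some restriction on $m/d$ is necessary. Take $d=1$, $m=\lceil\log^2p\rceil$, and $\rho=C_1$ in Theorem 2(a). For large $p$, all hypotheses of [6, Theorem 1] hold and its conclusion fails. The gap is in Section A.3 of [6], which equates the squared spectral norm of a matrix with the sum of the squared spectral norms of its row blocks. That identity is valid for $m=1$ but not in general. Our objection concerns [6]; the conditions in [1] have additional dependence on $m$.

Other recent results address deterministic designs in proportional asymptotics. Dudeja, Sen, and Lu [7] prove universality of regularized regression for nearly deterministic designs. Chen et al. [5] obtain the exact Gaussian phase transition for noiseless basis pursuit under an $\ell_4$ condition on the row-space projection. Those results are asymptotically exact, while ours lose constant factors. On the other hand, Theorem 1 is non-asymptotic and covers all block sizes and aspect ratios. The optimality in Theorem 2 is a worst-case statement in the stated ranges, and particular designs may do better.

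The main new step in the proof is the construction of a dual certificate. The least-squares certificate used in [4, 6] may violate some constraints under (3). We instead build a certificate along a Brownian path and freeze each block when its constraint becomes tight, as in the edge walk of Lovett and Meka [11]. Pham's sharp form [13] of the Park–Pham selector theorem [12] shows that the frozen blocks remain well conditioned, although they are chosen adaptively. Our auxiliary conditioning estimate treats a random matrix as a multiplication operator on polynomials, a method developed for matrix concentration by Bandeira et al. [2]. The use of huge coefficients on a nearly singular design in Theorem 2 follows an example in [4].

## A Proof of Theorem 1

Put
$$\Lambda=\log(pm),\qquad L=\log(ep/k),\qquad D=m+L,$$
$$\theta=\frac{k\|X\|_2^2}{p},\qquad \kappa=\frac{\theta m}{d},\qquad \ell=\log\Big(e+\frac1{\kappa\Lambda}\Big),\qquad \mu=\frac{c_0\ell}{\Lambda}.$$
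We take $c_0$ sufficiently small. By increasing $C_0$, we may then assume that $pm$ is sufficiently large. The hypotheses give
$$\theta\le c_0d/D,\qquad k/p\le\theta\le\kappa\le c_0,\qquad \mu_B\le\mu,\qquad 1\le\ell\le2\Lambda,\qquad kD\ge\Lambda .$$

Let $H$ have blocks $H_{ij}=X_i^*X_j$ for $i\ne j$, and $H_{ii}=0$. Thus $H$ is $X^*X$ minus its block diagonal. Since $\|X_S\|_2^2\le 9/8+\mu|S|$, we have
$$\|H\|_2\le\|X\|_2^2,\qquad \|H_{[p],S}\|_2^2\le4\|X\|_2^2\,(9/8+\mu|S|). \tag{5}$$

Besides Gaussian concentration and the Gaussian correlation inequality, we use four known results.

**(T1) Poissonization** [4]. A monotone event has at most twice the probability for a uniform $r$-subset of $[p]$ that it has for a Bernoulli($r/p$) set.

**(T2) Matrix Chernoff bound** [17]. Let $Y_i$ be independent positive semidefinite $r\times r$ matrices with $\|Y_i\|_2\le b$ and $\|\sum\mathbb EY_i\|_2\le\nu$. For $x\ge e\nu$,
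$$\mathbb P\Big(\big\|\textstyle\sum Y_i\big\|_2\ge x\Big)\le r(e\nu/x)^{x/b}.$$

**(T3) Talagrand's comparison inequality** [16]; see also [9, Theorem 4.1] and [18, Section 8.6]. Suppose that $\mathbb Ee^{\langle x,\tilde s\rangle}\le e^{2\|x\|_2^2/d}$ for all $x$. Let $N$ be a seminorm and $g$ a standard Gaussian vector. With probability at least $1-2e^{-u^2}$,
$$N(\tilde s)\le Cd^{-1/2}\big(\mathbb EN(g)+u\,\mathrm{Lip}(N)\big).$$

**(T4) Sharp selector theorem** [13, Theorem 1.4 with $s=4$]. There is an absolute constant $C_2$ with the following property. Let $\mathcal B$ be a family of subsets of a finite set, and let $\pi_J$ be a probability measure on $J$ for each $J\in\mathcal B$. Suppose that a Bernoulli($\delta$) set $W$ satisfies
$$\mathbb P\big(\exists J\in\mathcal B:\ \pi_J(W\cap J)\ge15/16\big)<31/32 .$$
Then there is a family $\mathcal G$ such that every member of $\mathcal B$ contains a member of $\mathcal G$, and $\sum_{S\in\mathcal G}(\delta/C_2)^{|S|}\le1/2$.

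Let $U$ denote a uniformly random subset of $[p]$ of a fixed size between $k$ and $4k$, and put $\delta=|U|/p$. We show that each of the following conditions fails with probability $O((pm)^{-2})$.

- **Invertibility condition.** $\|G_U-\mathrm{Id}\|_2\le1/4$.
- **Orthogonality condition.** There is a decomposition $z=z'+z''$ with $X_I^*z'=0$, $\|X^*z'\|_{2,\infty}\le\tau/2$, and $\|z''\|_2\le7\lambda\sigma\sqrt{mk}$.
- **Complementary size condition.** There is a vector $v$ with $X_I^*v=s_I$, $\|X_{I^c}^*v\|_{2,\infty}\le1/2$, and $\|v\|_2\le4\sqrt k$.

The first condition is used only to prove the third. None of them involves the magnitudes.

Assume the last two conditions and set $h=\hat\beta-\beta$. Comparing the objective (1) at $\hat\beta$ and $\beta$ gives
$$\tfrac12\|Xh\|_2^2\le\langle z,Xh\rangle-\tau\langle s_I,h_I\rangle-\tau\|h_{I^c}\|_{2,1}.$$
The two conditions imply
$$\langle z,Xh\rangle\le\|z''\|_2\|Xh\|_2+\tfrac\tau2\|h_{I^c}\|_{2,1},\qquad
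-\langle s_I,h_I\rangle\le\|v\|_2\|Xh\|_2+\tfrac12\|h_{I^c}\|_{2,1}.$$
Hence $\|Xh\|_2\le2(\|z''\|_2+\tau\|v\|_2)\le30\lambda\sigma\sqrt{mk}$. The final assertion of the theorem follows from $(\sqrt m+2\sqrt L)^2\le5D$.

### A.1 Invertibility condition

We prove an estimate for two random sets of different densities, since Section A.3 needs that form.

**Lemma 1.** *Let $W_1,W_2\subset[p]$ be independent Bernoulli sets with densities $\delta_1,\delta_2<1$. Let $q$ be an integer, $1\le K\le q$, $0<\varepsilon\le1$, and $\gamma=\varepsilon/200$. Suppose that*
$$\delta_1\|X\|_2^2\le\gamma^2K,\qquad \delta_2\|X\|_2^2\le\gamma^2e^{-K},\qquad \mu q\le\gamma K .$$
*Then, with probability at least $1-2pm\,e^{-q}$,*
$$\|H_{W_2,W_2}\|_2\le\varepsilon,\qquad \|H_{W_2,W_1}\|_2\le\varepsilon\sqrt K .$$

*Proof.* Place $W_1,W_2$ in disjoint copies $V_1,V_2$ of $[p]$, omitting a copy whose density is zero. For $i\in V_1\cup V_2$, let $\zeta_i$ be its selection indicator and $\pi_i=\mathbb E\zeta_i$. Set $\omega_i=K^{-1/2}$ on $V_1$ and $\omega_i=1$ on $V_2$. Put $M_{ij}=\omega_i\omega_jH_{ij}$. It suffices to show that the random symmetric matrix $\mathbf M=(\zeta_i\zeta_jM_{ij})$ has norm at most $\varepsilon$ with the stated probability.

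Let $\mathbf M$ act by multiplication on random block vectors $f=f(\zeta)$ satisfying $f_i=\zeta_if_i$, with squared norm $\mathbb E\|f\|_2^2$. Put $\xi_j=(\zeta_j-\pi_j)/\sqrt{\pi_j(1-\pi_j)}$. Each such $f$ has an expansion
$$f_i=\pi_i^{-1/2}\zeta_i\sum_{S\ni i}x_{i,S}\prod_{j\in S\setminus\{i\}}\xi_j,\qquad \mathbb E\|f\|_2^2=\sum_{i,S}\|x_{i,S}\|_2^2 .$$
Write $S+i$ for $S\cup\{i\}$. Taking expectations one coordinate at a time gives
$$\mathbb E\langle f,\mathbf Mf'\rangle=\sum_T\sum_{\substack{i\ne j\\ i,j\notin T}}\Big\langle\sqrt{\pi_j}\,x_{i,T+i}+\sqrt{1-\pi_j}\,x_{i,T+i+j},\ M_{ij}\big(\sqrt{\pi_i}\,x'_{j,T+j}+\sqrt{1-\pi_i}\,x'_{j,T+i+j}\big)\Big\rangle .$$

We will apply $\mathbf M$ only $q$ times, starting from $|S|=1$, so we may restrict to $|S|\le q+1$. Call $r=|S\cap V_2|$ the *level* of $S$. Put $g_r=1+rK/q$, $\gamma_1=\gamma$, and $\gamma_2=\gamma e^{-K/2}$. The hypotheses give
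$$\mu\sum_{i\in S}\omega_i^2\le2\gamma g_r,\qquad \omega_i\sqrt{\pi_i}\,\|X\|_2\le\gamma_a\quad(i\in V_a).$$

Expanding the inner product splits $\mathbf M$ into four operators. We bound each on inputs of level $r$.

1. The operator $(j,S)\mapsto(i,S)$ is a direct sum over $S$ of the matrices $M_{S,S}$, multiplied on both sides by contractions. Its norm is at most $2\gamma g_r$.
2. The operator $(j,T+j)\mapsto(i,T+i)$ is a direct sum over $T$. By (5), its part with $i\in V_a$ and $j\in V_b$ has norm at most $\gamma_a\gamma_b$.
3. The operator $(j,S)\mapsto(i,S+i)$, with $i\notin S$, is a direct sum over $S$. Apply (5) to $S\cap V_1$ and $S\cap V_2$. The part with $i\in V_a$ then has norm at most $2\gamma_a\sqrt{9/4+2\gamma g_r}\le4\gamma_ag_r$.
4. The remaining operator is the adjoint of the third and obeys the same bounds.

Thus one step changes the level by at most one. Each transition from level $r$ has norm at most $12\gamma g_r$, and the transition to level $r+1$ has norm at most $12\gamma e^{-K/2}g_r$.

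Consider a path of $q$ steps that starts at level $0$ or $1$ and has maximum level $r$. It moves up at least $r-1$ times. Since $g_r^q\le2^qe^{rK/2}$, the product of its transition norms is at most
$$(12\gamma)^qg_r^qe^{-K(r-1)/2}\le(24\gamma)^qe^{K/2}\le(40\gamma)^q .$$
There are at most $3^q$ paths. Apply this bound to the vectors $\zeta_ie$, where $e$ runs over the coordinate vectors of block $i$, and sum over $i$ and $e$. This gives
$$\mathbb E\operatorname{tr}\mathbf M^{2q}\le2pm\,(0.6\,\varepsilon)^{2q}.$$
Markov's inequality and $0.36<1/e$ complete the proof. ∎

From now on $q=\lceil10\Lambda\rceil$. Apply Lemma 1 with $\delta_1=0$, $\delta_2=\delta$, $K=\ell$, and $\varepsilon=1/8$. Its hypotheses hold because
$$\delta\|X\|_2^2e^\ell\le4(ec_0+1/\Lambda),\qquad \mu q\le11c_0\ell .$$
By (T1) and $\mu_I\le1/8$, the invertibility condition fails with probability at most $4(pm)^{-9}$.

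We also record a bound on block rows. Apply (T2) to $\sum_{i\in W}H_{ji}H_{ij}$, where $W$ is Bernoulli($\delta'$). The summands have norm at most $\mu^2$, and the mean has norm at most $2\delta'\|X\|_2^2$. Hence, except with probability $(pm)^{-9}$,
$$\max_j\|H_{j,W}\|_2^2\le15\delta'\|X\|_2^2+10\mu^2\Lambda. \tag{6}$$

### A.2 Orthogonality condition

Condition on $I$. Let $P$ be the orthogonal projection onto the range of $X_I$, and put $Q=\mathrm{Id}-P$. For each $j$,
$$\mathbb P\big(\|X_j^*Qz\|_2>\lambda\sigma\sqrt m\big)\le k/p .$$
If $\lambda\sqrt m\ge\sqrt m+2\sqrt L$, this follows from Gaussian concentration, since $\|X_j\|_F^2=m$ and $\|X_j\|_2^2\le2$. If $\lambda\ge\sqrt{2\Lambda}$, it follows from a union bound over the $m$ coordinates.

The Gaussian correlation inequality [14] states that symmetric convex sets are positively correlated under a centered Gaussian measure. The set
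$$\mathcal C=\{x:\|X^*Qx\|_{2,\infty}\le\tau/2\}$$
therefore contains $z$ with probability at least $(1-k/p)^p\ge e^{-2k}$. Lower-tail concentration for the $1$-Lipschitz function $\operatorname{dist}(\cdot,\mathcal C)$ then gives $\mathbb E\operatorname{dist}(z,\mathcal C)\le2\sigma\sqrt k$. Consequently, except with probability $2(pm)^{-2}$,
$$\operatorname{dist}(z,\mathcal C)\le2\sigma(\sqrt k+\sqrt\Lambda),\qquad \|Pz\|_2\le\sigma(\sqrt{mk}+2\sqrt\Lambda).$$

Let $x$ be the point of $\mathcal C$ nearest to $z$, and take $z'=Qx$. Then $\|z-z'\|_2\le\sigma(3\sqrt{mk}+4\sqrt\Lambda)$. The condition follows because $\lambda\ge1$ and $\lambda^2mk\ge\Lambda$.

### A.3 Complementary size condition

**Proposition 1.** *Let $\tilde s$ be a random block vector indexed by $U$, with $\|\tilde s\|_{2,\infty}\le1$ and*
$$\mathbb E\big[e^{\langle x,\tilde s\rangle}\mid U\big]\le e^{2\|x\|_2^2/d}\quad\text{for all }x. \tag{7}$$
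*Except with probability $O((pm)^{-2})$, there is a vector $v$ with $X_U^*v=\tilde s$, $\|X_{U^c}^*v\|_{2,\infty}\le1/2$, and $\|v\|_2\le4\sqrt k$.*

We first deduce the complementary size condition. If the directions are independent and centered given $I$, then Hoeffding's lemma gives (7) with $U=I$ and $d=1$. This is the variant mentioned in Section 4.

For the model of Section 3, choose $4k$ distinct indices $i(a,u)$ uniformly at random, where $a\in[k]$ and $u\in\mathbb Z_2^2$. Let $U$ be the set of these indices. Draw independent uniform labels $u_a\in\mathbb Z_2^2$, and realize the support as $I=\{i(a,u_a):a\in[k]\}$. For each of the three nontrivial characters $\chi$ of $\mathbb Z_2^2$, define
$$\tilde s^{\chi}_{i(a,u)}=\chi(u+u_a)\,s_{i(a,u)} .$$
Given the indices, the $k$ quadruples are independent. Each factor $\chi(u+u_a)$ is a uniform sign independent of the directions. Hölder's inequality within each quadruple, followed by (2), gives (7).

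Average the three vectors supplied by Proposition 1. The average of the three characters is $1$ at zero and $-1/3$ elsewhere. The resulting vector $v$ therefore has $X_i^*v=s_i$ on $I$ and $X_i^*v=-s_i/3$ on $U\setminus I$. It satisfies the complementary size condition.

It remains to prove Proposition 1. We work on the invertibility event and put $\alpha=\sqrt{c_0}$. Observe that
$$\kappa\Lambda>c_0\quad\Longrightarrow\quad\mu\Lambda\le c_0\log(e+1/c_0)\le\alpha. \tag{8}$$

#### Case 1: $\kappa\Lambda\le c_0$ or $m\ge\Lambda$

Here the least-squares certificate suffices. Set $t=1/(8\mu)$. Let $x=\alpha d/\Lambda$ if $\kappa\Lambda\le c_0$, and $x=\alpha d$ otherwise.

For each $j$ we have $\delta\sum_i\|H_{ji}\|_F^2\le\delta m\|X\|_2^2\le4\kappa d$. Thus (T1) and the scalar case of (T2) give
$$\mathbb P\Big(\sum_{i\in U}\min\{\|H_{ji}\|_F^2,\ x/t\}\ge x\Big)\le2\,(4e\kappa d/x)^t. \tag{9}$$
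If $\kappa\Lambda\le c_0$, the base is at most $4e\sqrt{\kappa\Lambda}\le e^{-\ell/4}$, and $t\ell=\Lambda/(8c_0)$. Otherwise the base is at most $4e\alpha\le1/e$, and $t\ge\Lambda/(8\alpha)$ by (8). In both cases the right side of (9) is at most $2(pm)^{-3}$.

Exclude these events for all $j\in[p]$. Form $R_j$ from $H_{j,U}$ by zeroing the blocks with $\|H_{ji}\|_F^2>x/t$. Fewer than $t$ blocks are zeroed, and $\|R_j\|_F^2\le x$. We may further assume that
$$\|R_j\|_F^2\le\alpha d,\qquad \|R_j\|_2^2\le\alpha d/\Lambda .$$
When $\kappa\Lambda\le c_0$, both bounds are immediate. Otherwise $m\ge\Lambda$, and (6), (8), and (T1) give $\|R_j\|_2^2\le70c_0d/\Lambda$ for all $j$, except with probability $2(pm)^{-9}$.

Put $u=G_U^{-1}\tilde s$. Conditionally on $U$, apply (T3) to the seminorms $\|R_jG_U^{-1}\cdot\|_2$. Except with probability $2(pm)^{-2}$, this gives $\max_j\|R_ju\|_2\le C\sqrt\alpha\le1/8$. Restoring the zeroed blocks, we obtain
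$$\|H_{j,U}u\|_2\le(1+\|u\|_{2,\infty})/8\qquad(j\in[p]). \tag{10}$$

For $j\in U$ we have $\tilde s_j=X_j^*X_ju_j+H_{j,U}u$. Hence
$$\tfrac78\|u\|_{2,\infty}\le1+\tfrac18(1+\|u\|_{2,\infty}),$$
so $\|u\|_{2,\infty}\le3/2$. Take $v=X_Uu$. Then (10) gives the bound off $U$, and $\|v\|_2^2=\langle\tilde s,u\rangle\le6k$.

#### Case 2: $\kappa\Lambda>c_0$ and $m<\Lambda$

We need two lemmas. The first is a small-probability version of (T4).

**Lemma 2.** *In (T4), suppose that the displayed probability is at most $\phi\in(0,1/4]$. If a random set $J$ satisfies $\mathbb P(S\subset J)\le(\delta/C_2)^{|S|}$ for every $S$, then $\mathbb P(J\in\mathcal B)\le2\phi$.*

*Proof.* Take $r=\lfloor1/(2\phi)\rfloor$ disjoint copies of the ground set, each with its own copy of $\mathcal B$. For the union of these families, the probability in (T4) is at most $1/2$. The family $\mathcal G$ supplied by (T4) cannot contain the empty set, so different copies use different members of $\mathcal G$. Some copy is therefore covered at total cost at most $1/(2r)\le2\phi$. A union bound over this cover proves the claim. ∎

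**Lemma 3.** *Let $Z_t=\int_0^tV_u\,dB_u$, where $B$ is a standard Brownian motion and $V$ is predictable, with $\|V_u\|_2\le\gamma$ and rank at most $r$. Then, for $x\ge0$,*
$$\mathbb P\big(\|Z_1\|_2\ge\gamma(2\sqrt r+x)\big)\le e^{-x^2/2}.$$

*Proof.* Apply Itô's formula to $(\|Z_t\|_2^2+\gamma^2r)^{1/2}$. The initial value is $\gamma\sqrt r$. The drift is at most $\|V_t\|_F^2/(2\gamma\sqrt r)\le\gamma\sqrt r/2$. The martingale part has quadratic variation at most $\gamma^2$ on $[0,1]$, so the exponential martingale inequality applies. ∎

*Step 1: adding independent blocks.* In this case $D\le3\Lambda$, $\mu\Lambda\le\alpha$, and $\theta\le\alpha^2d/D$. Define
$$a=\sqrt{\alpha d/D},\qquad \Phi(J)=\max\Big\{\|H_{J,U\cup J}\|_2,\ \max_{j\in[p]}\|H_{j,U\cup J}\|_2\Big\}.$$
The function $\Phi$ is increasing in both $U$ and $J$, and $\mu\le a\le\sqrt\alpha$.

Let $W$ be an independent Bernoulli set of density $\delta_2=\delta e^{-2D}$, and note that $\delta_2\ge e^{-3D}$. Apply Lemma 1 with $\delta_1=\delta$, $K=D$, and $\varepsilon=a/\sqrt D$. Its hypotheses follow from
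$$4\theta\le4\alpha a^2,\qquad De^{-2D}\le e^{-D},\qquad \mu q\le11\alpha,\qquad \varepsilon D=\sqrt{\alpha d}.$$
Also apply (6) with $\delta'\le2\delta$. Its right side is at most $150\alpha a^2\le a^2$. Together with (T1), these estimates give $\mathbb P(\Phi(W)>2a)\le6(pm)^{-9}$.

By Markov's inequality, except with probability $6(pm)^{-6}$ the set $U$ satisfies
$$\mathbb P\big(\Phi(W)>2a\mid U\big)\le(pm)^{-3}. \tag{11}$$
Fix such a $U$ that also satisfies the invertibility condition. In particular, $\Phi(\emptyset)\le2a$.

*Step 2: adding dependent blocks.* We claim that every random set $J$ satisfying
$$\mathbb P(S\subset J)\le(e^{-3D}/C_2)^{|S|}\quad\text{for all }S \tag{12}$$
also satisfies
$$\mathbb P(\Phi(J)>4a)\le2(pm)^{-3}. \tag{13}$$

For each set $J$ with $\Phi(J)>4a$, choose a submatrix attaining $\Phi(J)$, with leading left and right unit singular vectors $x$ and $x'$. Give $j\in J$ the weight $\|x_j\|_2^2+\|x'_j\|_2^2$ if the submatrix is $H_{J,U\cup J}$, and the weight $\|x'_j\|_2^2$ if it is one of the block rows. The total weight is at most $2$. It is positive because $\Phi(\emptyset)\le2a$. Normalize the weights to obtain $\pi_J$.

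Suppose that $\pi_J(W\cap J)\ge15/16$. Zero the blocks indexed by $J\setminus W$ in both vectors, or only in $x'$ in the case of a block row. The squared norms of the two changes sum to at most $1/8$, so their norms sum to at most $1/2$. Hence
$$\Phi(W)\ge\Phi(W\cap J)\ge\Phi(J)/2>2a .$$
Lemma 2 and (11) now give (13).

*Step 3: a certificate for a Gaussian vector.* If $J\subset U^c$ and $\Phi(J)\le4a$, then
$$\|G_{U\cup J}-\mathrm{Id}\|_2\le1/4+8a\le1/2 .$$
Moreover, for any $j\notin U\cup J$,
$$\Phi(J+j)\le\max\{3\Phi(J),\ \Phi(J)+\mu\}\le12a. \tag{14}$$

Let $B_t$, $0\le t\le1$, be a standard Brownian motion in $\mathbb R^{m|U|}$. Put $b=C_3a\sqrt D=C_3\sqrt{\alpha d}$, where $C_3\ge80$ is an absolute constant chosen below. Start with $J=\emptyset$ and $w_0=0$. With $A=U\cup J$ for the current set $J$, let
$$v_t=X_UG_U^{-1}B_t+w_t,\qquad dw_t=-X_AG_A^{-1}\begin{pmatrix}0\\ H_{J,U}G_U^{-1}\,dB_t\end{pmatrix},$$
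where the zero occupies the blocks in $U$.

Whenever $\|X_j^*v_t\|_2$ reaches $b$ for some $j\notin A$, add $j$ to $J$, handling ties one index at a time. Stop at time $1$, or as soon as $\Phi(J)>4a$. The coefficients are constant between the at most $p$ additions, so the process is well defined.

By construction $X_U^*w_t=0$, and $X_j^*v_t$ stays constant after $j$ enters $J$. By (14), the terminal set $J_*$ satisfies $\Phi(J_*)\le12a$.

We verify (12) for $J_*$. Fix a nonempty $S\subset U^c$, and write $d(X_S^*v_t)=V_t\,dB_t$, with $V_t=0$ after the process stops. The rows of $V_t$ in $S\cap J$ vanish. The other rows form the matrix
$$H_{S\setminus J,U}G_U^{-1}-H_{S\setminus J,A}G_A^{-1}\begin{pmatrix}0\\H_{J,U}G_U^{-1}\end{pmatrix}.$$
On the event $S\subset J_*$ we have $\|H_{S\setminus J,A}\|_2\le\Phi(J_*)$ at all times. Hence, on that event,
$$\|V_t\|_2\le24a+192a^2\le30a .$$
On the same event, the terminal value of $\|X_S^*v_t\|_2$ is $b\sqrt{|S|}$.

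Apply Lemma 3 to the predictable integrand $V_t\mathbf 1\{\|V_t\|_2\le30a\}$. It has rank at most $m|S|\le D|S|$, and it agrees with $V_t$ on the event $S\subset J_*$. We obtain
$$\mathbb P(S\subset J_*)\le\exp\Big(-\tfrac12(C_3/30-2)^2D|S|\Big).$$
This gives (12) once $C_3$ is large enough in terms of $C_2$.

By (13), the process reaches time $1$ except with probability $2(pm)^{-3}$. In that case $\|X_{U^c}^*v_1\|_{2,\infty}\le b$. The integrand of $w_t$ has norm at most $12a$ and rank at most $4mk$. By Lemma 3 and $kD\ge\Lambda$, except with a further probability $(pm)^{-3}$,
$$\|w_1\|_2\le12a\big(4\sqrt{mk}+\sqrt{6\Lambda}\big)\le b\sqrt k .$$

*Step 4: comparison.* Define the seminorm
$$N(x)=\min_{w:\,X_U^*w=0}\ \max\Big\{\big\|X_{U^c}^*(X_UG_U^{-1}x+w)\big\|_{2,\infty},\ \|w\|_2/\sqrt k\Big\}.$$
Step 3, with $g=B_1$, shows that $\mathbb P(N(g)>b)\le3(pm)^{-3}$.

A seminorm dominates $|\langle h,\cdot\rangle|$ for some $h$ with $\|h\|_2=\mathrm{Lip}(N)$. The lower bound on a one-dimensional Gaussian tail therefore gives $\mathrm{Lip}(N)\le Cb/\sqrt\Lambda$. The median of $N(g)$ is at most $b$, so concentration gives $\mathbb EN(g)\le Cb$.

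By (T3), except with probability $2(pm)^{-3}$,
$$N(\tilde s)\le Cb/\sqrt d=CC_3\sqrt\alpha\le1/2 .$$
Let $w$ attain the minimum in $N(\tilde s)$, and take $v=X_UG_U^{-1}\tilde s+w$. Then $X_U^*v=\tilde s$, the bound off $U$ holds, and $\|v\|_2\le\sqrt{8k}+\sqrt k/2\le4\sqrt k$. This proves Proposition 1 and Theorem 1. ∎

## B Proof of Theorem 2

In both parts we construct designs that depend on a small parameter $\eta>0$, and we set $\beta_i=\eta^{-2}s_i$ for $i\in I$. Each construction comes with a set $O\subset[p]$ such that $\|Xh\|_2\ge\eta\|h_i\|_2$ for all $h$ and all $i\in O$.

Fix $(I,s,z)$, and suppose that $\|X\beta-X\hat\beta\|_2\le R$ along a sequence $\eta\to0$. Then $r=(y-X\hat\beta)/\tau$ is bounded, and $\|\hat\beta_i-\beta_i\|_2\le R/\eta$ for $i\in O$. The optimality conditions for (1) give
$$\|X^*r\|_{2,\infty}\le1,\qquad X_i^*r=\hat\beta_i/\|\hat\beta_i\|_2\longrightarrow s_i\quad(i\in I\cap O). \tag{15}$$
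We will contradict (15) on an event of probability at least $3/4$ that does not depend on $\eta$. Fatou's lemma then proves the theorem for small $\eta$.

### B.1 Sparsity condition

Put $n_0=\lfloor pd/\rho\rfloor$. Let $F\subset[p]$ have $p_0=\lceil pd/(4m)\rceil$ elements, and let $O=F^c$. Choose matrices $\Gamma_F\in\mathbb R^{n_0\times p_0m}$ and $\Gamma_i\in\mathbb R^{n_0\times d}$ for $i\in O$, whose columns are independent normalized Gaussian vectors. For large $p$ and $\rho$, the following hold together with positive probability.

- The matrix of all these columns has coherence at most $C\sqrt{\log p/n_0}\le p^{-1/3}$ and squared norm at most $C\rho$ [18].
- $\Gamma_F\Gamma_F^*\succeq(\rho/C)\,\mathrm{Id}$ [18].
- Every $x\in\mathbb R^{n_0}$ has a preimage under $\Gamma_F$ of $\ell_1$ norm at most $C\sqrt{n_0/\log\rho}\,\|x\|_2$. This is the Gaussian quotient property; see [19] and [15, Chapter 11].

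Fix such a realization. The minimum-norm preimage of $x$ has $\ell_{2,1}$ norm at most $C\sqrt{p_0/\rho}\,\|x\|_2\le C\sqrt{n_0/m}\,\|x\|_2$. Taking the better of the two preimages, we can write every $x$ as $\Gamma_Fc$ with
$$\|c\|_{2,1}\le C\sqrt{n_0/(m+\log\rho)}\;\|x\|_2. \tag{16}$$

Define $X_F=(\Gamma_F;0)$. Give each block $i\in O$ its own $m$ additional rows, with coordinate vectors $e_{il}$. Its $l$th column is
$$\big(\sqrt{1-\eta^2}\,\Gamma_ie_l;\ \eta e_{il}\big)\quad\text{for }l\le d,\qquad (0;\,e_{il})\quad\text{for }l>d .$$
Then $n=n_0+(p-p_0)m<pm$. The design has the required norm and column coherence, and $\mu_I,\mu_B\le mp^{-1/3}\le p^{-2/15}$. The additional rows give $\|Xh\|_2\ge\eta\|h_i\|_2$ for $i\in O$.

Take $k=\lceil C_4n_0/(m+\log\rho)\rceil$ for a large absolute constant $C_4$. Then $\log(ep/k)\le C(m+\log\rho)$. For $C_1$ large enough, we have $k\le p$, and (3) holds with the constant $C_1$.

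Let $t=|I\cap O|$ and $x=\sum_{i\in I\cap O}\Gamma_is_i$. Since $k\to\infty$ and $p_0\le p/4+1$, we have $t\ge k/2$ with probability tending to one. Also $\mathbb E[\|x\|_2^2\mid I]=t$. So, with probability at least $3/4$, both $t\ge k/2$ and $\|x\|_2^2\le10t$ hold.

On that event, (16) gives $x=\Gamma_Fc$ with $\|c\|_{2,1}\le t/2$, provided $C_4$ is large. As $\eta\to0$, the vector $\sum_{i\in I\cap O}X_is_i$ tends to $X_Fc$. Since $r$ is bounded, (15) yields
$$t=\lim\Big\langle r,\sum_{i\in I\cap O}X_is_i\Big\rangle\le\|c\|_{2,1}\le t/2,$$
a contradiction.

### B.2 Coherence condition

Let $t\ge5$ be the largest odd integer not exceeding $\log p/(2\log(p/k))$. Form $\lfloor p/t\rfloor$ mutually orthogonal groups of $t$ unit vectors. Give each group the Gram matrix
$$(1-\eta^2)\frac{t}{t-1}\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^*}{t}\Big)+\eta^2\mathbf 1\mathbf 1^* ,$$
except for one group, in which $\eta$ is replaced by $0$. Complete the collection to $p$ vectors by adding orthonormal vectors orthogonal to all the groups.

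These vectors are the columns of a $(p-1)\times p$ matrix $A$. Set $X=A\otimes\mathrm{Id}_m$, and let $O$ be the union of the groups with $\eta>0$. For small $\eta$ we have $\|X\|_2^2\le2$, $\mu_I=0$, and
$$\mu_B\le\frac1{t-1}\le\frac{C\log(p/k)}{\log p}.$$
The Gram matrix of each group in $O$ has smallest eigenvalue at least $\eta^2$, as required.

Since $d=m$ and $p/k\ge\log^2p$, condition (3) holds for large $p$. The second logarithm in (4) is at least $\frac13\log(p/k)$, so (4) holds with the constant $C_1$.

By (T1), the probability that $I$ contains no entire group of $O$ is at most
$$2\big(1-(k/p)^t\big)^{\lfloor p/t\rfloor-1}\le2e^{-\sqrt p/(2t)},$$
which tends to zero. Suppose that $I$ contains such a group $S$. Almost surely $\sum_{i\in S}s_i\ne0$; for $m=1$ this holds because $t$ is odd. By (15),
$$\Big(\sum_{i\in S}X_i\Big)^{*}r\longrightarrow\sum_{i\in S}s_i\ne0 .$$
But $\|\sum_{i\in S}X_i\|_2=t\eta\to0$ and $r$ is bounded, a contradiction. ∎
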